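# Federated Averaging Langevin Dynamics: Independent noise cancels client drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Averaging Langevin Dynamics (FALD) has a parameter $\tau$ that sets how much of the injected noise the clients share. Known error bounds treat the datasets as fixed and favor fully shared noise. We ask which $\tau$ is right when the data come from the model being fitted. For shift-invariant models, which include linear regression with non-Gaussian errors and client-specific designs, the answer is independent noise: it makes the mean client drift at the true parameter exactly zero, however long the clients run between communications. For strongly convex potentials and $b$ clients, we deduce a sharp Wasserstein bound that improves the known one by a factor $b$ and holds at every communication rate. With skewed errors, any fixed share of common noise can make FALD inconsistent. Without convexity, we prove that credible ellipsoids have at least their nominal asymptotic coverage when communications occur at Poisson times. For general models, we compute the first-order bias as a function of $\tau$.

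## 1 Introduction

In federated Bayesian inference, $b$ clients each hold one factor $\pi^i\propto e^{-U^i}$ of a posterior $\pi$ on $\mathbb R^d$. FALD (Deng et al., 2021) runs a Langevin chain on every client and occasionally replaces the local parameters by their average. Plassier et al. (2023) analyze it with random communication times and a shared fraction $\tau$ of the noise. Let $h$ be the mean diffusion time between communications. For small $h$ and vanishing step size, their bound on the stationary error is

$$\mathbf W_2^2\lesssim h^2(\mathsf H+d/b)+(1-\tau)hd, \tag{1}$$

where $\mathsf H$ measures the heterogeneity of the local gradients. They accordingly favor $\tau=1$ and remove $\mathsf H$ with control variates. The posterior variance is of order $1/b$, so for large $b$ both $h^2\mathsf H$ and $(1-\tau)hd$ dominate it unless $h$ is very small.

Inequality (1) adds the magnitudes of two errors, one due to heterogeneity and one due to independent noise. When the model generates the datasets, heterogeneity is itself a form of noise. Can the two errors cancel? We show that in a large class of models they cancel exactly, at $\tau=0$.

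**Contributions.**

- In shift-invariant models, a local chain with independent noise started at the true parameter has zero mean displacement at all times (Proposition 1).
- We derive a non-asymptotic bound of order $h/b$, or $h^2/b$ for smoother potentials (Theorem 2). It does not involve $\mathsf H$ or restrict $h$, and its first form is sharp up to a universal constant.
- We give a lower bound of order $\tau h$ on $\mathbf W_1$ that does not decay with $b$ (Theorem 3).
- We prove that the Poisson schedule gives conservative credible ellipsoids at every rate (Theorem 4). This needs no convexity and allows a single observation per client. The covariance inequality behind it fails for periodic schedules.
- For general well-specified models, we find the first-order bias and hence the best $\tau$ (Theorem 5).

**Related works.** The bounds of Deng et al. (2021) also improve with the noise correlation, and they present independent noise as a gain in privacy paid for in accuracy. Liang et al. (2026) obtain worst-case communication costs of order $(d/\epsilon^2)^{1/3}$ using Hamiltonian dynamics, control variates and a shared momentum. These guarantees require convexity and become informative at the posterior scale only for short local phases.

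In optimization, Wang et al. (2024) argue that the average drift at the optimum is what governs FedAvg. Mangold et al. (2025) expand its bias into a heterogeneity term and a stochastic term; see also Tang and Peng (2026). The vector $\mathsf s$ below is the population version of that heterogeneity term.

The limit $h=\infty$, $\tau=0$ is consensus Monte Carlo with equal weights (Scott et al., 2016). There, zero drift is the classical unbiasedness of the Pitman (1939) estimator. Averages of local maximum likelihood estimators, by contrast, generally keep a bias as $b$ grows (Zhang et al., 2013; Rosenblatt and Nadler, 2016). Rendell et al. (2020) study the coverage of a related sampler in a Gaussian model. We know of no earlier cancellation or coverage result for FALD.

Our proofs borrow three ideas. The first is that a posterior draw can stand in for the true parameter. This appears in invariant estimation (Hora and Buehler, 1966), in tests of samplers (Geweke, 2004), and as the Nishimori identity (Zdeborová and Krzakala, 2016). The second is the environment seen from a diffusing particle (Kipnis and Varadhan, 1986; De Masi et al., 1989). The third is mean-square error analysis under synchronous coupling, as in Li et al. (2022).

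**Notation and Convention.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\xi\|_2=(\mathbb E|\xi|^2)^{1/2}$. The Wasserstein distance of order $p$ is $\mathbf W_p$, and $\preceq$ is the order on symmetric matrices.

## 2 Algorithm and statistical model

Client $i$ holds a dataset $D_i$, which may include covariates. Under $\mathbb P_\theta$, $\theta\in\mathbb R^d$, the datasets are independent with positive densities $p^i_\theta$. We use the flat prior and set

$$U^i(x)=-\log p^i_x(D_i),\qquad \bar U=b^{-1}\sum_iU^i,\qquad \pi\propto e^{-b\bar U}.$$

The expectation $\mathbb E=\mathbb E_\theta$ is over both the data and the algorithm. We call the clients *i.i.d.* if $p^i$ does not depend on $i$. Their covariates may still differ.

**FALD between two communications.** Let $W,W^1,\dots,W^b$ be independent Brownian motions. The local flow $\Phi^i_t(x)$ starts at $x$ and solves

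$$\mathrm d\Phi^i_t=-\nabla U^i(\Phi^i_t)\,\mathrm dt+\sqrt{2\tau/b}\,\mathrm dW_t+\sqrt{2(1-\tau)}\,\mathrm dW^i_t. \tag{2}$$

This is the noise normalization in the supplement of Plassier et al. (2023). With fresh Brownian motions in each round, the server iterates are

$$X_{n+1}=\Psi_{T_{n+1}}(X_n),\qquad \Psi_t=b^{-1}\sum_i\Phi^i_t .$$

The *clock* $(T_n)$ consists of positive i.i.d. variables, independent of everything else, with $\mathbb ET=h$ and $\mathbb ET^k\le k!\,h^k$ for all $k$. Three examples matter:

- The periodic clock $T=h$ is the schedule of Deng et al. (2021).
- The schedule of Plassier et al. (2023) is the step size $\gamma$ times a geometric variable of parameter $p_{\rm c}$, so $h=\gamma/p_{\rm c}$.
- Its limit as $\gamma\to0$ is the *Poisson clock*, with $T$ exponential. This is their cross-device Scenario A, where local computation is free.

Proposition 10 shows that Euler steps and stochastic gradients add only $O(\gamma)$ in squared Wasserstein distance, uniformly in $b$ and $p_{\rm c}$.

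The regularity assumptions below are required for every client and every value of its data.

**A1.** $U^i$ is $C^2$ and $\|\nabla^2U^i\|\le L$.

**A2** (shift invariance). The law under $\mathbb P_\theta$ of the random function $x\mapsto\nabla U^i(\theta+x)$ does not depend on $\theta$.

**A3.** $\nabla^2U^i\succeq m\mathrm I$ for some $m>0$.

**HX1.** $U^i$ is $C^3$ and $\nabla^2U^i$ is $\tilde L$-Lipschitz.

Assumption A2 holds in any linear regression $U^i(x)=\varphi_i(A_ix-y_i)+\text{const}$ whose residual $A_i\theta-y_i$ has density $e^{-\varphi_i}$ given $A_i$. Designs, sample sizes and error laws may vary between clients, and errors may be dependent within a client.

**Proposition 1.** *Assume A1, A2 and $\tau=0$. For every $i$ and $t\ge0$, the law of $\Phi^i_t(\theta)-\theta$ is symmetric about $0$. In particular, $\mathbb E\,\Phi^i_t(\theta)=\theta$.*

Define the mean Fisher information, the fluctuation of the Hessians around it, and, under HX1, a third-order term:

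$$\mathcal I=\frac1b\sum_i\mathbb E\nabla^2U^i(\theta),\quad \mathsf D=\frac1b\sum_i\mathbb E\|\nabla^2U^i(\theta)-\mathcal I\|_F^2,\quad \mathsf T=\frac1b\sum_i\mathbb E\|\nabla^3U^i(\theta)\|_F^2 .$$

Let $\mu_n$ be the law of $X_n$ given the data. Under A1 and A3 it converges in $\mathbf W_2$ to a unique invariant law $\mu_\infty$. Put $a=1-\mathbb Ee^{-mT}$, which is at least $mh/(1+2mh)$.

**Theorem 2.** *Assume A1–A3 and $\tau=0$, and let $X_0=x_0\in\mathbb R^d$. For every $b$, every clock and every $n$,*

$$\mathbb E\,\mathbf W_2^2(\mu_n,\pi)\le(1-a/2)^n\,\mathbb E\,\mathbf W_2^2(\delta_{x_0},\pi)+\frac{8\mathsf D}{bm^2}\min\Big\{2h,\frac1m\Big\}.$$

*If HX1 holds, the last term can be replaced by $Ch^2(L\mathsf D+\mathsf T)/(bm^2)$, where $C$ is universal.*

Since $\mathsf D\le L^2d$, the term $hd$ of (1) is divided by $b$, and the term $h^2\mathsf H$ disappears. Section 4 shows that the first bound is sharp.

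**Lower bounding the effect of shared noise.** Define the skewness vector

$$\mathsf s=b^{-1}\sum_i\mathbb E\big[\nabla^2U^i(\theta)\nabla U^i(\theta)\big].$$

**Theorem 3.** *Assume A1–A3 and HX1. There is $C=C(L,\tilde L,d)$ such that, for all $b$, all $\tau\in[0,1]$ and every clock with $h\le1$,*

$$\mathbb E\,\mathbf W_1(\mu_\infty,\pi)\ge\frac{\tau(1-b^{-1})\,h}{2L}\big(|\mathsf s|-C\sqrt h\big).$$

*Suppose further that $d=1$ and $U^i(x)=\varphi(x-y_i)$, where $\varphi''$ is monotone and not constant. Then there is $c=c(\varphi)>0$ such that, for every clock,*

$$\mathbb E\,\mathbf W_1(\mu_\infty,\pi)\ge c\,\tau(1-b^{-1})\min\{h,1\}.$$

In the second case, at any fixed communication rate, the error tends to zero as $b\to\infty$ if and only if $\tau=0$.

**Frequentist coverage.** For fixed $h$, the error in Theorem 2 has the same order as the posterior spread. We therefore ask whether the uncertainty that FALD reports can be trusted. Let $\hat\theta$ and $\hat\Sigma$ be the empirical mean and covariance of $X_1,\dots,X_K$.

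**Theorem 4.** *Assume A1, A2, i.i.d. clients, $\mathcal I\succ0$ and $\tau=0$. Use the Poisson clock with any fixed $h>0$, and suppose that $\sqrt b(X_0-\theta)$ is tight as $b\to\infty$. As $b\to\infty$ and then $K\to\infty$,*

$$\big(\sqrt b(\hat\theta-\theta),\ b\hat\Sigma\big)\Rightarrow(\mathsf Z,\Sigma),\qquad \mathsf Z\sim\mathrm N(0,V),\qquad \mathcal I^{-1}\preceq V\preceq\Sigma\quad\text{a.s.}$$

*The matrix $V$ is deterministic and tends to $\mathcal I^{-1}$ as $h\to0$. Consequently,*

$$\liminf_{K\to\infty}\liminf_{b\to\infty}\ \mathbb P\big((\hat\theta-\theta)^\top\hat\Sigma^{-1}(\hat\theta-\theta)\le\chi^2_{d,1-\alpha}\big)\ge1-\alpha,$$

*and the same holds for the corresponding interval for any linear functional of $\theta$.*

The double limit means that $\lim_K\limsup_b$ of the bounded Lipschitz distance is zero. Assumption A3 is not needed, so the local posteriors may be multimodal or improper. When A3 holds, Theorem 2 supplies a suitable $X_0$ after $O(a^{-1}\log b)$ rounds from any point.

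**General models.** Without A2, the Fisher information $\mathcal I(x)=\mathbb E_x\nabla^2U^1(x)$ can vary with $x$. Let $\operatorname{div}\mathcal I$ be its row-wise divergence.

**Theorem 5.** *Assume A1, A3, HX1 and i.i.d. clients, and use the Poisson clock. For $\tau\in[0,1]$, set*

$$v_\tau=\tau\,\mathsf s-(1-\tau)\operatorname{div}\mathcal I(\theta).$$

*Then*

$$\lim_{h\to0}\ \limsup_{b\to\infty}\ h^{-2}\,\mathbb E\int\big|x-\theta-h\,\mathcal I^{-1}v_\tau\big|^2\mu_\infty(\mathrm dx)=0 .$$

To first order, the best $\tau$ thus minimizes $|\mathcal I^{-1}v_\tau|$. If the Fisher information is constant, $\tau=0$ is optimal. For generalized linear models with canonical link, the Hessian does not depend on the responses. Then $\mathsf s=0$, and the choice $\tau=1$ of Plassier et al. (2023) is optimal.

**Complexity and Communication costs.** We count the rounds needed for a squared error $\epsilon^2/(bm)$, that is, accuracy $\epsilon$ at the posterior scale. Logarithms are omitted, as are the regularity constants in the first three rows.

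| Method | Source | Rounds |
|---|---|---|
| FALD, $\tau=0$ | Plassier et al. (2023) | $bd/\epsilon^2$ |
| FALD, $\tau=1$ | Plassier et al. (2023) | $\sqrt{b\mathsf H+d}/\epsilon$ |
| VR-FALD$^\star$, $\tau=1$ | Plassier et al. (2023) | $\sqrt d/\epsilon$ |
| FALD, $\tau=0$ | Theorem 2 | $1+\mathsf D/(m\epsilon)^2$ |
| FALD, $\tau=0$, HX1 | Theorem 2 | $1+\sqrt{(L\mathsf D+\mathsf T)/m^3}/\epsilon$ |

The first three rows hold for every dataset, while the last two hold on average under A2. In that setting the polynomial dependence on $b$ disappears without control variates or shared randomness. In the location models of Theorem 3, a fixed $\tau>0$ requires a rate $1/h\gtrsim\tau\sqrt b/\epsilon$, as $b\to\infty$, for $\mu_\infty$ to be this accurate.

## 3 Proofs outline

**Exchanging the truth and a sample.** Detailed balance for a local chain involves the likelihood ratio $p_y/p_x$. The same ratio changes the law of the data from $\mathbb P_x$ to $\mathbb P_y$. Under A2, this makes the potential seen from the moving particle a reversible process, which gives Proposition 1.

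**Synchronous coupling.** We compare FALD with the stationary diffusion for $\pi$. Seen from one draw of $\pi$, the $b$ potentials are independent, and each looks as it would from a draw of its own local posterior (Corollary 9). The clients' contribution to the error of a round is therefore an average of independent centered vectors. This is the source of the factor $1/b$.

**Shared noise.** For $\tau>0$, each client runs at temperature $\vartheta=1-\tau(1-b^{-1})$. Its chain no longer preserves $\pi^i$, and an integration by parts gives an exact drift proportional to $1-\vartheta$.

**Coverage.** As $b\to\infty$, FALD becomes a linear recursion whose coefficients are determined by one spectral measure. For the Poisson clock, a resolvent gives a matrix $\Gamma$ with $V\preceq\Gamma\preceq\Sigma$.

## 4 Examples

**Skewed errors.** Skew-normal errors have $\varphi(u)=u^2/2-\log F(\beta u)+\text{const}$, where $F$ is the normal distribution function and $\beta\neq0$. The function $\varphi''$ is Lipschitz, takes values in $[1,1+\beta^2]$, and is monotone (Sampford, 1953). All our results therefore apply to this location model. Theorem 4 also covers regression with bounded covariates of full-rank second moment and Student errors, or finite Gaussian mixture errors with a common variance.

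The next two examples use i.i.d. Gaussian clients. Client $i$ observes a random precision matrix $H_i$ and $y_i\sim\mathrm N(\theta,H_i^{-1})$.

**Sharpness of Theorem 2.** Take $d=1$ and the Poisson clock of rate $\rho=1/h$. Let $H=2m+\rho$ with probability $p$, and $H=m$ otherwise. The means of $\mu_\infty$ and $\pi$ are averages of the $y_i$ with weights proportional to $H_i/(\rho+H_i)$ and $H_i$, respectively. Comparing them, with $G=\mathbb E[H/(\rho+H)]$, gives

$$\liminf_{b\to\infty}b\,\mathbb E\,\mathbf W_2^2(\mu_\infty,\pi)\ge\mathbb E\Big[H\Big(\frac1{G(\rho+H)}-\frac1{\mathbb EH}\Big)^2\Big].$$

As $p\to0$, the rare clients contribute $(1+o(1))\,p(2m+\rho)/(4m^2)$, while $\mathsf D\le p(m+\rho)^2$. For small $p$, the right side is therefore at least $\mathsf D\min\{h,1/m\}/(9m^2)$.

**Periodic communication can be overconfident.** Take $d=2$ and $T=1$. Steps 1–3 of Section B.2 give $V=(\mathrm I-J)^{-1}R(\mathrm I-J)^{-1}$ and $\Sigma=J\Sigma J+S$, where

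$$J=\mathbb Ee^{-H},\qquad R=\mathbb E[H^{-1}(\mathrm I-e^{-H})^2],\qquad S=\mathbb E[H^{-1}(\mathrm I-e^{-2H})].$$

With probability $1/2$, let $H=\operatorname{diag}(\delta,1/\delta)$. Otherwise let $H$ have eigenvalue $\lambda$ on $w=(1,1)^\top/\sqrt2$ and $1/\delta$ on $w^\perp$. Let $\delta\to0$. Up to $O(e^{-\lambda})$, we get $J=\operatorname{diag}(1/2,0)$, $R=ww^\top/(2\lambda)$ and $S=\operatorname{diag}(1,0)+R$. Hence

$$\Sigma-V=\begin{pmatrix}\frac43-\frac2{3\lambda}&-\frac1{4\lambda}\\[2pt]-\frac1{4\lambda}&0\end{pmatrix}+O(e^{-\lambda}).$$

The determinant is negative for large $\lambda$, and it stays negative for small $\delta>0$. Some linear functional then has an interval with less than nominal coverage.

## 5 Conclusion

In well-specified shift-invariant models, independent noise and heterogeneity cancel in FALD, and sharing the noise can undo this cancellation. The random schedule of Plassier et al. (2023) also has a statistical role: in its Poisson limit, the reported covariance dominates the sampling covariance.

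The results assume a correct model and a flat prior, and Theorem 4 is asymptotic. Outside shift-invariant models we have only the first-order description of Theorem 5.

---

# Supplementary Materials

## A General scheme and technical results

We drop the client index when only one client is involved. The noise in (2) is $\sqrt{2\vartheta}$ times a standard Brownian motion, where $\vartheta=1-\tau(1-b^{-1})$.

### A.1 General supporting lemmas

**Scores.** Let $g=\nabla U(\theta)$. By A1,

$$e^{-x\cdot g-L|x|^2/2}\le p_{\theta+x}/p_\theta\le e^{-x\cdot g+L|x|^2/2}.$$

The left inequality gives $\mathbb Ee^{-x\cdot g}\le e^{L|x|^2/2}$, so $\mathbb Eg=0$ and $\mathbb E|g|^2\le Ld$. The right one then dominates the likelihood ratios locally in every $L^p$. This justifies all differentiations of $x\mapsto\mathbb E_x[\cdot]$ below, and gives $\mathbb E[gg^\top]=\mathbb E\nabla^2U(\theta)$.

**Flows.** The flow is $C^1$ in $x$, with $\partial_t\nabla\Phi_t=-\nabla^2U(\Phi_t)\nabla\Phi_t$. Under A1, Grönwall's lemma gives $\|\nabla\Phi_t\|\le e^{Lt}$ and $\Phi_t(\theta)\in L^2$. Under A1 and A3,

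$$\|\nabla\Phi_t\|\le e^{-mt},\qquad\|\nabla\Phi_t-\mathrm I\|\le Lt. \tag{3}$$

Still under A1 and A3, consider two solutions from the same point whose noises differ by $\sqrt{2s}$ times a standard Brownian motion. By Itô's formula and convexity, their mean squared distance at time $t$ is at most $2sdt$. Comparing with the noiseless flow, whose speed is nonincreasing, gives

$$\|\Phi_t(x)-x\|_2\le t\|\nabla U(x)\|_2+\sqrt{2dt}. \tag{4}$$

This also holds conditionally on the data. By (3) and (4), one round is a strict $\mathbf W_2$-contraction on laws with a second moment. Hence $\mu_\infty$ exists and is unique. Finally, by Cauchy–Schwarz,

$$a\ge\mathbb E\frac{mT}{1+mT}\ge\frac{(mh)^2}{\mathbb E[mT(1+mT)]}\ge\frac{mh}{1+2mh}.$$

**Lemma 6.** *Let $c\ge1$, $m\mathrm I\preceq\nabla^2f\preceq L\mathrm I$ and $\nu\propto e^{-cf}$. Let $(\xi_t)$ be the stationary diffusion with generator $\mathcal L=c^{-1}\Delta-\nabla f\cdot\nabla$ and semigroup $P_t$. For a $C^1$ map $r:\mathbb R^d\to\mathbb R^d$ with bounded derivative,*

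$$\mathbb E|r(\xi_t)-r(\xi_0)|^2\le\frac2c\min\{t,m^{-1}\}\int\|\nabla r\|_F^2\,\mathrm d\nu .$$

*If $r$ is also $C^2$ with bounded second derivative, then*

$$\int|P_tr-r|^2\,\mathrm d\nu\le\frac{t^2}c\int\big(\|\nabla^2r\|_F^2+L\|\nabla r\|_F^2\big)\,\mathrm d\nu .$$

*Proof.* We use two standard facts (Bakry et al., 2014). The operator $-\mathcal L$ is self-adjoint in $L^2(\nu)$ with spectrum in $\{0\}\cup[m,\infty)$. For a coordinate $u$ of $r$, Bochner's identity states that

$$\int(\mathcal Lu)^2\,\mathrm d\nu=\int\big(c^{-2}\|\nabla^2u\|_F^2+c^{-1}\nabla u^\top\nabla^2f\,\nabla u\big)\,\mathrm d\nu .$$

For the first claim, write $\mathbb E|u(\xi_t)-u(\xi_0)|^2=2\langle u,(\mathrm I-P_t)u\rangle$. Then use $1-e^{-\lambda t}\le\lambda\min\{t,1/m\}$ on the spectrum, and $\langle u,-\mathcal Lu\rangle=c^{-1}\int|\nabla u|^2\mathrm d\nu$. For the second, use $\|P_tu-u\|_{L^2(\nu)}\le t\|\mathcal Lu\|_{L^2(\nu)}$. ∎

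**Lemma 7.** *Assume A1 and A3. Let $\mathcal F_n$ be generated by the data, the initial points and the first $n$ rounds. Let $(Y_n)$ be adapted and square integrable, and put $e_{n+1}=\Psi_{T_{n+1}}(Y_n)-Y_{n+1}$. Suppose that, for all $n$,*

$$\|\mathbb E[e_{n+1}\mid\mathcal F_n]\|_2+L\|T_{n+1}e_{n+1}\|_2\le\epsilon_1,\qquad\|e_{n+1}\|_2\le\epsilon_2 .$$

*Then $w_n=\|X_n-Y_n\|_2$ satisfies $w_n^2\le(1-a/2)^nw_0^2+4\epsilon_1^2/a^2+2\epsilon_2^2/a$.*

*Proof.* By (3), $X_{n+1}-Y_{n+1}=Q(X_n-Y_n)+e_{n+1}$, where $\|Q\|\le e^{-mT_{n+1}}$ and $\|Q-\mathrm I\|\le LT_{n+1}$. Expand the square, and write $Q=\mathrm I+(Q-\mathrm I)$ in the cross term. This gives

$$w_{n+1}^2\le(1-a)w_n^2+2\epsilon_1w_n+\epsilon_2^2\le(1-a/2)w_n^2+2\epsilon_1^2/a+\epsilon_2^2 .$$

The claim follows by induction. ∎

### A.2 The exchange identity

Fix a set $S$ of clients. Let $\omega^i_x=\nabla U^i(x+\cdot)$ be the *environment* of client $i$ seen from $x$. It is a random element of $C(\mathbb R^d,\mathbb R^d)$ with the locally uniform topology. Put $\omega_x=(\omega^i_x)_{i\in S}$ and $p_x=\prod_{i\in S}p^i_x(D_i)$.

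**Lemma 8.** *Assume A2. Let $q\ge0$ be a measurable function such that each $q(\omega_x,\cdot)$ is a probability density and*

$$p_x\,q(\omega_x,y-x)=p_y\,q(\omega_y,x-y)\quad\text{for all }x,y. \tag{5}$$

*Given the data, draw $\Delta$ from $q(\omega_\theta,\cdot)$. Then $(\omega_\theta,\omega_{\theta+\Delta},\Delta)$ and $(\omega_{\theta+\Delta},\omega_\theta,-\Delta)$ have the same law under $\mathbb P_\theta$.*

*Proof.* Take $\theta=0$. By A2 and independence, the law of $(\omega_0,\omega_y)$ under $\mathbb P_y$ is that of $(\omega_{-y},\omega_0)$ under $\mathbb P_0$. For measurable $F\ge0$, apply (5) and then this fact:

$$\begin{aligned}\mathbb E_0F(\omega_0,\omega_\Delta,\Delta)&=\int\mathbb E_0\big[q(\omega_0,y)F(\omega_0,\omega_y,y)\big]\,\mathrm dy\\&=\int\mathbb E_y\big[q(\omega_y,-y)F(\omega_0,\omega_y,y)\big]\,\mathrm dy\\&=\int\mathbb E_0\big[q(\omega_0,-y)F(\omega_{-y},\omega_0,y)\big]\,\mathrm dy=\mathbb E_0F(\omega_\Delta,\omega_0,-\Delta).\qquad∎\end{aligned}$$

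**Proof of Proposition 1.** Take $S=\{i\}$ and $t>0$. By Girsanov's theorem and Itô's formula, the transition density of (2) at $\tau=0$ is

$$e^{(U(x)-U(y))/2}\,(4\pi t)^{-d/2}e^{-|x-y|^2/(4t)}\ \mathrm E\exp\int_0^t\Big(\tfrac12\Delta U-\tfrac14|\nabla U|^2\Big)(\beta_s)\,\mathrm ds .$$

Here $\mathrm E$ averages over a Brownian bridge $\beta$ of variance parameter $2$ from $x$ to $y$. The density depends only on $(\omega_x,y-x)$, and reversing the bridge gives (5). Lemma 8 therefore applies to $\Delta=\Phi_t(\theta)-\theta$. ∎

**Corollary 9.** *Assume A1–A3. Given the data, let $Z^i\sim\pi^i$ and $Z\sim\pi$. Then:*

1. *$\omega^i_{Z^i}$ has the law of $\omega^i_\theta$.*
2. *$(\omega^i_Z)_{i\le b}$ has the law of $(\omega^i_\theta)_{i\le b}$. In particular, its components are independent.*

*Proof.* Apply Lemma 8 with $q(\omega_x,z)=p_{x+z}/\int p_y\,\mathrm dy$, first for $S=\{i\}$ and then for the set of all clients. ∎

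### A.3 Euler steps and stochastic gradients

**Proposition 10.** *Assume A1 and A3. Suppose that, given the data, the stochastic gradients are unbiased, independent across steps and of the other randomness, and $\hat L$-Lipschitz in mean square. Suppose also that $\|\widehat\nabla U^i(\theta)\|_2\le\hat\sigma$.*

*Let $\mu_n^\gamma$ be the conditional law of discrete FALD at its $n$th communication, started at $x_0$. Let $\mu_n$ use the corresponding geometric clock. There are $\bar\gamma,C>0$, depending only on $m,L,\hat L,\hat\sigma,d$ and $|x_0-\theta|$, such that*

$$\mathbb E\,\mathbf W_2^2(\mu^\gamma_n,\mu_n)\le C\gamma\quad\text{for all }n\text{ and all }\gamma\le\bar\gamma .$$

*Proof.* Condition on the communication times. Drive the Euler iterates $X^i_k$ and the exact local processes $\mathsf X^i_t$ by the same Brownian motions, and set

$$v_t=b^{-1}\sum_i\mathbb E|\mathsf X^i_t-\theta|^2,\qquad u_k=b^{-1}\sum_i\mathbb E|X^i_k-\mathsf X^i_{k\gamma}|^2 .$$

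By Jensen's inequality, a communication increases neither quantity. Between communications, Itô's formula gives $v_t'\le-mv_t+Ld/m+2d$, so $v_t\le C$. Hence the integrals

$$\int_{k\gamma}^{(k+1)\gamma}\big(\nabla U^i(\mathsf X^i_s)-\nabla U^i(\mathsf X^i_{k\gamma})\big)\,\mathrm ds$$

have mean square at most $C\gamma^3$ on average over $i$.

The gradient noise is conditionally centered, with average variance at most $C(1+u_k)$. For $\gamma\le1/L$, the map $\mathrm{id}-\gamma\nabla U^i$ is $(1-\gamma m)$-Lipschitz. Young's inequality gives

$$u_{k+1}\le(1-\gamma m)u_k+C\gamma^3/(\gamma m)+C\gamma^2(1+u_k).$$

Since $u_0=0$, we get $u_k\le C\gamma$ for small $\gamma$. ∎

## B Main results

### B.1 Proof of Theorem 2

Given the data, draw $\mathsf Y_0\sim\pi$ and solve

$$\mathrm d\mathsf Y_t=-\nabla\bar U(\mathsf Y_t)\,\mathrm dt+\sqrt2\,b^{-1}\sum_i\mathrm dW^i_t,$$

using the Brownian motions of the successive rounds. This diffusion preserves $\pi$. Its value $Y_n$ at the $n$th communication has law $\pi$ given the data and the clock. Thus $\mathbb E\,\mathbf W_2^2(\mu_n,\pi)\le w_n^2$, where $w_n=\|X_n-Y_n\|_2$.

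**Error of one round.** By stationarity, it suffices to study $e(t)=\Psi_t(\mathsf Y_0)-\mathsf Y_t$. Set $r^i(x)=\nabla U^i(x)-\mathcal Ix$ and $\bar r=b^{-1}\sum_ir^i$. The Brownian terms cancel, so $e'=-\mathcal Ie+\beta_t-\alpha_t$, where

$$\alpha_t=b^{-1}\sum_i\big[r^i(\Phi^i_t(\mathsf Y_0))-r^i(\mathsf Y_0)\big],\qquad\beta_t=\bar r(\mathsf Y_t)-\bar r(\mathsf Y_0).$$

Therefore

$$e(t)=\int_0^te^{-(t-s)\mathcal I}(\beta_s-\alpha_s)\,\mathrm ds. \tag{6}$$

The $i$th summand of $\alpha_t$ is a function of $(\omega^i_{\mathsf Y_0},W^i)$. By Corollary 9, these summands are independent, and each has the law it would have if $\mathsf Y_0$ were replaced by $Z^i\sim\pi^i$. Each is thus distributed as an increment of a stationary process, and so is centered.

Apply Lemma 6 with $c=1$, and then Corollary 9(1):

$$\|\alpha_t\|_2^2\le\frac{2\min\{t,1/m\}}{b^2}\sum_i\mathbb E\|\nabla^2U^i(Z^i)-\mathcal I\|_F^2=\frac{2\mathsf D}b\min\{t,1/m\}.$$

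Lemma 6 with $c=b$, Corollary 9(2) and Jensen's inequality give the same bound for $\|\beta_t\|_2^2$. Since $\mathcal I\succeq m\mathrm I$, (6) yields

$$\|e(t)\|_2\le\frac{1-e^{-mt}}m\Big(\frac{8\mathsf D}b\min\{t,1/m\}\Big)^{1/2}. \tag{7}$$

**First bound.** Condition on $T_{n+1}=t$. By (3), the $L^2$ distance after the round is at most $e^{-mt}w_n+\|e(t)\|_2$. Use (7) and convexity of the square, and then average over $t$:

$$w_{n+1}^2\le(1-a)w_n^2+\frac{8\mathsf D}{bm^2}\,\mathbb E\big[(1-e^{-mT})\min\{T,1/m\}\big].$$

The expectation is at most $a/m$. Since $(1-e^{-mt})/t$ decreases, Chebyshev's association inequality under the size-biased law of $T$ also gives

$$\mathbb E[(1-e^{-mT})T]\le a\,\mathbb ET^2/\mathbb ET\le2ah .$$

Induction proves the first bound.

**Bound under HX1.** For $h\ge1/L$, it follows from the first bound. Let $h<1/L$, so that $a\ge mh/3$.

Let $P^i_t$ be the semigroup of client $i$. Then

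$$\mathbb E[\alpha_t\mid\mathcal F_0]=b^{-1}\sum_i(P^i_tr^i-r^i)(\mathsf Y_0).$$

By Corollary 9, these summands are again independent and centered. The second part of Lemma 6 and Corollary 9 bound the $L^2$ norm of this average by $t\sqrt{(\mathsf T+L\mathsf D)/b}$. With $c=b$, they give the same bound for $\mathbb E[\beta_t\mid\mathcal F_0]$. By (6) and (7),

$$\|\mathbb E[e(t)\mid\mathcal F_0]\|_2\le t^2\sqrt{(\mathsf T+L\mathsf D)/b},\qquad\|e(t)\|_2^2\le8t^3\mathsf D/b .$$

Using $\mathbb ET^k\le k!\,h^k$ and $Lh<1$, we can apply Lemma 7 with

$$\epsilon_1^2=Ch^4(\mathsf T+L\mathsf D)/b,\qquad\epsilon_2^2=48h^3\mathsf D/b .$$

Since $m\le L$, this proves the claim. ∎

### B.2 Proof of Theorem 4

Steps 1–3 are valid for every clock.

**Step 1: spectral representation.** For one client, let $\Delta_t=\Phi_t(\theta)-\theta$ and $g_t=\nabla U(\Phi_t(\theta))$. Define

$$J_t=\mathbb E\nabla\Phi_t(\theta),\qquad R(t,s)=\mathbb E\big[\mathbb E[\Delta_t|D]\,\mathbb E[\Delta_s|D]^\top\big],\qquad S_t=\mathbb E\operatorname{Cov}(\Delta_t|D).$$

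The process $\omega_{\Phi_t(\theta)}$ is Markov with continuous paths. By Lemma 8, it is stationary and reversible. Its semigroup is therefore a strongly continuous semigroup of self-adjoint contractions on $L^2$.

Apply the spectral theorem to the observable $\omega\mapsto\omega(0)$. It gives a measure $\sigma$ on $[0,\infty)$, with values in the positive semidefinite matrices and total mass $\mathcal I$, such that

$$\mathbb E\big[\mathbb E[g_t|D]\,\mathbb E[g_s|D]^\top\big]=\int e^{-\lambda(t+s)}\sigma(\mathrm d\lambda).$$

Proposition 1 holds at every parameter value, so $\mathbb E[(\Phi_t(x)-x)\,p_x/p_\theta]=0$ for all $x$. Differentiate at $x=\theta$ and use $\mathbb E[\Delta_t|D]=-\int_0^t\mathbb E[g_s|D]\,\mathrm ds$:

$$\mathrm I-J_t=-\mathbb E[\Delta_tg_0^\top]=\int\frac{1-e^{-\lambda t}}\lambda\,\sigma(\mathrm d\lambda). \tag{8}$$

Here and below, integrands are extended continuously to $\lambda=0$.

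Lemma 8 also gives $\mathbb E[\Delta_tg_t^\top]=-\mathbb E[\Delta_tg_0^\top]=\mathrm I-J_t$. By Itô's formula,

$$\mathbb E[\Delta_t\Delta_t^\top]=2\int_0^tJ_s\,\mathrm ds .$$

This matrix is positive semidefinite for all $t$, and $J_t$ is nonincreasing by (8). Hence $J_t\succeq0$. As $\mathcal I\succ0$, (8) also gives $\|J_t\|<1$ for $t>0$. Letting $t\to\infty$ in (8) shows that $\sigma(\{0\})=0$ and $\int\lambda^{-1}\mathrm d\sigma\preceq\mathrm I$.

We can thus define a positive matrix measure of total mass $\mathrm I$ by

$$\mathsf M=\lambda^{-1}\sigma+\Big(\mathrm I-\int\lambda^{-1}\mathrm d\sigma\Big)\delta_0 .$$

The identities above become

$$J_t=\int e^{-\lambda t}\mathrm d\mathsf M,\qquad R(t,s)=\int\frac{(1-e^{-\lambda t})(1-e^{-\lambda s})}\lambda\mathrm d\mathsf M,\qquad S_t=\int\frac{1-e^{-2\lambda t}}\lambda\mathrm d\mathsf M. \tag{9}$$

**Step 2: the limit $b\to\infty$.** Fix $K$ and condition on the clock. The rescaled iterates $Z_n=\sqrt b(X_n-\theta)$ satisfy $Z_n=Q_nZ_{n-1}+\eta^b_n$, where

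$$\eta^b_n=b^{-1/2}\sum_i\big(\Phi^i_{T_n}(\theta)-\theta\big),\qquad Q_n=b^{-1}\sum_i\int_0^1\nabla\Phi^i_{T_n}\big(\theta+sZ_{n-1}/\sqrt b\big)\,\mathrm ds .$$

By bounded convergence,

$$\mathbb E\sup_{|x-\theta|\le\delta}\|\nabla\Phi_t(x)-\nabla\Phi_t(\theta)\|\to0\quad\text{as }\delta\to0 .$$

If $Z_{n-1}$ is tight, Markov's inequality and the law of large numbers therefore give $Q_n\to J_{T_n}$ in probability.

By Proposition 1, the vector $(\eta_1^b,\dots,\eta_K^b)$ is a normalized sum of centered i.i.d. vectors. By the central limit theorem, it converges in law to

$$\eta_n=\zeta(T_n)+S_{T_n}^{1/2}\xi_n,\qquad n\le K .$$

Here the $\xi_n$ are independent standard Gaussian vectors, and $\zeta$ is an independent centered Gaussian process with covariance $R$. The process has a continuous version, since $\mathbb E|\zeta(t)-\zeta(s)|^2\le|t-s|^2\operatorname{tr}\mathcal I$. By induction, each $Z_n$ is tight and

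$$Z_n=J_{T_n}Z_{n-1}+\eta^b_n+o_{\mathbb P}(1).$$

**Step 3: the limit $K\to\infty$.** Given $\zeta$, the pairs $(J_{T_n},\eta_n)$ are i.i.d. and square integrable, and $\mathbb E\|J_T\|^2<1$. Extend them to $n\in\mathbb Z$. The series

$$Z^*_n=\sum_{k\ge0}J_{T_n}\cdots J_{T_{n-k+1}}\eta_{n-k}$$

converges in $L^2$. Given $\zeta$, it is a stationary ergodic solution of the limiting recursion.

Changing the initial point by $z$ changes the iterates by vectors whose squared norms sum to at most $|z|^2\sum_n\prod_{j\le n}\|J_{T_j}\|^2$. The last sum is finite almost surely. A tight initial point therefore has no effect on the empirical moments as $K\to\infty$.

By the ergodic theorem, these moments converge to the mean $\mathsf Z$ and covariance $\Sigma$ of $Z^*_0$ given $\zeta$. Put $G=\mathrm I-\mathbb EJ_T$. Taking conditional means in the recursion gives $\mathsf Z=G^{-1}\mathbb E[\zeta(T)\mid\zeta]$. Hence $\mathsf Z\sim\mathrm N(0,V)$, where

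$$V=G^{-1}\bar RG^{-1},\qquad\bar R=\mathbb ER(T_1,T_2).$$

Let $\mathcal K(C)=\mathbb E[J_TCJ_T]$. Conditioning further on the clock, the law of total variance gives

$$\Sigma\succeq\Sigma_0:=\sum_{k\ge0}\mathcal K^k(\mathbb ES_T), \tag{10}$$

with equality for the periodic clock.

**Step 4: the Poisson clock.** Let $\rho=1/h$. By (9),

$$G=\int\frac{\mathrm d\sigma}{\rho+\lambda},\qquad\bar R=\int\frac{\mathrm d\sigma}{(\rho+\lambda)^2},\qquad\mathbb ES_T=\int\frac{2\,\mathrm d\mathsf M}{\rho+2\lambda}.$$

The block matrix $\begin{pmatrix}\bar R&G\\G&\mathcal I\end{pmatrix}$ is a Gram matrix in $L^2(\sigma)$. Hence $\bar R\succeq G\mathcal I^{-1}G$, that is, $V\succeq\mathcal I^{-1}$. As $\rho\to\infty$, both $\rho G$ and $\rho^2\bar R$ tend to $\mathcal I$, so $V\to\mathcal I^{-1}$.

It remains to show that $V\preceq\Sigma_0$. Work in the Hilbert space of $\mathbb R^d$-valued functions with norm $\|k\|^2=\int k^\top\mathrm d\mathsf M\,k$. Let $A$ be multiplication by $\lambda$, and let $\iota$ embed $\mathbb R^d$ isometrically as the constant functions. Put $P=\iota\iota^*$ and $P^\perp=\mathrm I-P$. Then

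$$J_t=\iota^*e^{-tA}\iota,\qquad G=\mathrm I-\rho\,\iota^*(A+\rho)^{-1}\iota .$$

The nonnegative self-adjoint operator $B=A+\rho P^\perp$ has the bounded inverse

$$B^{-1}=(A+\rho)^{-1}+\rho(A+\rho)^{-1}\iota G^{-1}\iota^*(A+\rho)^{-1}.$$

Set $\Gamma=\iota^*B^{-1}\iota$ and fix $v\in\mathbb R^d$.

*First, $V\preceq\Gamma$.* The vector $w=B^{-1}\iota v$ equals $(A+\rho)^{-1}\iota G^{-1}v$. Thus

$$v^\top Vv=\langle w,Aw\rangle\le\langle w,Bw\rangle=v^\top\Gamma v .$$

*Second, $\Gamma\preceq\Sigma_0$.* Let $\mathcal E(k)=\langle k,B^{-1}k\rangle$ and $k_t=e^{-tA}\iota v$. Since $A=B-\rho P^\perp$, for $t>0$ we have

$$\begin{aligned}\frac{\mathrm d}{\mathrm dt}\mathcal E(k_t)&=-2\|k_t\|^2+2\rho\langle P^\perp k_t,B^{-1}k_t\rangle\\&=-2\|k_t\|^2+\rho\big[\mathcal E(k_t)-\mathcal E(Pk_t)+\mathcal E(P^\perp k_t)\big].\end{aligned}$$

Drop the nonnegative term $\mathcal E(P^\perp k_t)$, multiply by $e^{-\rho t}$, and integrate:

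$$\mathcal E(\iota v)\le\int_0^\infty e^{-\rho t}\big(2\|k_t\|^2+\rho\,\mathcal E(Pk_t)\big)\,\mathrm dt .$$

Since $Pk_t=\iota J_tv$, this reads $\Gamma\preceq\mathbb ES_T+\mathcal K(\Gamma)$. The map $\mathcal K$ preserves order and $\mathcal K^n\to0$, so iteration gives $\Gamma\preceq\Sigma_0$.

With (10), we obtain $V\preceq\Sigma$. Hence $\mathsf Z^\top\Sigma^{-1}\mathsf Z\le\mathsf Z^\top V^{-1}\mathsf Z$, and the right side has law $\chi^2_d$. The portmanteau theorem gives the coverage bound. Linear functionals are treated in the same way. ∎

## C Lower bound for shared noise

We prove Theorem 3.

**Reduction to the mean drift.** Given the data, let $\kappa(x)$ be the conditional mean of $\Psi_T(x)-x$. By (3), $\kappa$ is $\min\{Lh,2\}$-Lipschitz, and invariance gives $\int\kappa\,\mathrm d\mu_\infty=0$. The value $\kappa(x)$ is a function of the environments seen from $x$, so Corollary 9(2) gives $\mathbb E\int\kappa\,\mathrm d\pi=\mathbb E\kappa(\theta)$. Therefore

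$$\min\{Lh,2\}\ \mathbb E\,\mathbf W_1(\mu_\infty,\pi)\ge|\mathbb E\Psi_T(\theta)-\theta|. \tag{11}$$

**Exact drift.** Fix a client and let $f_t(x)=\mathbb E[\Phi_t(x)|D]$. Under HX1, this function has bounded first and second derivatives. It solves the backward equation $\partial_tf_t=\vartheta\Delta f_t-\nabla f_t\nabla U$. Integration by parts against $\pi^i$ gives

$$\frac{\mathrm d}{\mathrm dt}\int f_t\,\mathrm d\pi^i=-(1-\vartheta)\int\nabla f_t\nabla U\,\mathrm d\pi^i .$$

Integrate in time, average over the data, and apply Corollary 9(1):

$$\mathbb E\Phi_t(\theta)-\theta=\tau(1-b^{-1})\int_0^t\chi(s)\,\mathrm ds,\qquad\chi(s)=-\mathbb E[\nabla\Phi_s(\theta)\,g]. \tag{12}$$

**Small times.** The equation for $\nabla\Phi$ and (3) give

$$\|\nabla\Phi_s(\theta)-\mathrm I+s\nabla^2U(\theta)\|\le\int_0^s\big(\tilde L|\Phi_u(\theta)-\theta|+L^2u\big)\,\mathrm du .$$

Use $\mathbb Eg=0$, $\mathbb E|g|^2\le Ld$ and (4). Uniformly in $\vartheta\in[0,1]$,

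$$\big|\chi(s)-s\,\mathbb E[\nabla^2U(\theta)g]\big|\le C(s^{3/2}+s^2). \tag{13}$$

Average (12) over the clients and over $T$. For $h\le1$, we have $\mathbb ET^2\ge h^2$ and $\mathbb E[T^{5/2}+T^3]\le Ch^{5/2}$. The first claim now follows from (11).

**Location models.** By reflection, assume that $\varphi''$ is nondecreasing. The residual $\varepsilon=\theta-y$ has density $e^{-\varphi}$, so integration by parts gives $\mathsf s=\mathbb E\varphi'''(\varepsilon)>0$.

For a fixed Brownian path, $\Phi_u(\theta)-y$ is increasing in $\varepsilon$. Hence

$$\nabla\Phi_s(\theta)=\exp\Big(-\int_0^s\varphi''(\Phi_u(\theta)-y)\,\mathrm du\Big)$$

is nonincreasing in $\varepsilon$. The score $g=\varphi'(\varepsilon)$ is increasing and centered, so Chebyshev's association inequality gives $\chi(s)\ge0$ for all $s$.

Together with (13), this shows that $\int_0^t\chi\ge c\min\{t,1\}^2$, uniformly in $\vartheta$. The Paley–Zygmund inequality gives $\mathbb P(T\ge h/2)\ge1/8$. The right side of (11) is thus at least $c'\tau(1-b^{-1})\min\{h,1\}^2$, which proves the second claim. ∎

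## D First-order bias in general models

We prove Theorem 5. Put $x_h=\theta+h\mathcal I^{-1}v_\tau$, with $h\le1$ small enough that $|x_h-\theta|\le1$.

**Mean-field increment.** Let $\Phi^\circ$ be the flow (2) with the common noise removed, and let $F_t(x)=\mathbb E\Phi^\circ_t(x)-x$. Removing that noise changes each flow by at most $2dt/b$ in mean square. The flows that remain are i.i.d., so (4) gives

$$\|\Psi_t(x_h)-x_h-F_t(x_h)\|_2^2\le C(t+t^2)/b. \tag{14}$$

**Expansion.** Itô's formula applied to $\nabla U$ yields

$$F_t(x)=-t\,\mathbb E\nabla U(x)+\int_0^t\!\!\int_0^s\psi(u,x)\,\mathrm du\,\mathrm ds,$$

where

$$\psi(u,x)=\mathbb E\big[\big(\nabla^2U\,\nabla U-(1-\tau)\nabla\Delta U\big)(\Phi^\circ_u(x))\big].$$

For $|x-\theta|\le1$, we have $|\psi(u,x)|\le C(1+u)$, and $\psi$ is continuous at $(0,\theta)$.

Differentiating $\mathcal I(x)=\mathbb E[\nabla^2U(x)\,p_x/p_\theta]$ gives $\operatorname{div}\mathcal I(\theta)=\mathbb E\nabla\Delta U(\theta)-\mathsf s$. Hence $\psi(0,\theta)=v_\tau$. Moreover, $\mathbb E\nabla U(x_h)=hv_\tau+O(h^2)$.

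Write $T=h\xi$ with $\xi$ standard exponential. By dominated convergence,

$$h^{-2}F_T(x_h)\to(\xi^2/2-\xi)\,v_\tau\quad\text{in every }L^p,\ p<\infty,\text{ as }h\to0 .$$

The limit has mean zero.

**Conclusion.** Apply Lemma 7 with $X_0=Y_n=x_h$. By (14) and the last display, we may take

$$\limsup_{b\to\infty}\epsilon_1=o(h^2),\qquad\limsup_{b\to\infty}\epsilon_2=O(h^2).$$

For small $h$ we have $a\ge mh/3$, so

$$\limsup_{b\to\infty}\ \sup_n\ \mathbb E|X_n-x_h|^2=o(h^2)+O(h^3).$$

Fatou's lemma transfers this bound to $\mu_\infty$. ∎
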